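\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\operatorname{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{One joint run is enough: optimal Monte Carlo forecasting\\ for accounts that compete for limited capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Monte Carlo forecasts of debt recovery are most precise when volatile accounts are simulated more often than predictable ones. Accounts that compete for a limited number of segment transitions have been excluded from this optimization. Because they are dependent, they are simulated together and equally often, and the normality of their total is assumed.

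We ask how many joint runs such a block needs, and show that one is enough. After that run each account can be simulated alone, any number of times, without bias. With a bounded number of realisations per account, these simulations asymptotically attain the least possible variance of an unbiased estimator, for arbitrary heterogeneous accounts and with no smoothness assumptions.

When expected collections are locally linear in capacity, we find the optimal realisation numbers, prove a matching lower bound for all adaptive unbiased schemes, and obtain prediction intervals. Under a non-degeneracy condition, this linearity is equivalent to asymptotic normality at all nearby capacities. For randomly generated populations it holds for almost every capacity schedule. It does not hold for every schedule: normality can fail in the representative model of Baynes et al.
\end{abstract}

\section{Introduction}

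Owners of non-performing loans value them by simulating the payments of every account and adding up the results. Portfolios are large, so only a few realisations per account are affordable. Baynes et al.\ \cite{baynes} showed how to spend this budget well. As in Neyman's rule \cite{neyman}, an independent account should receive a number of realisations proportional to the standard deviation of its collections.

Not all of the accounts are independent. On certain dates a fixed number of the most promising non-paying accounts are moved to a different collection strategy, so whether one account is moved depends on who else has paid. In \cite{baynes} these accounts form a \emph{dependent block}, which is simulated as a unit. Its members all receive the same number of realisations, however different their variances. If the block carries an appreciable share of the variance, the prediction intervals of \cite{baynes} need two further assumptions, labelled (R5b)(iii) and (iv) there. The number of joint runs must tend to infinity, and the block total must be asymptotically normal. The latter is supported there only empirically.

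In this paper we ask how often the block really has to be simulated together. The answer is once, and it rests on three developments. First, we extract from a single joint run a set of cutoffs against which each account can be simulated alone with exactly the right distribution. Charging each account a price for the capacity it uses then gives an optimal allocation inside the block. Second, we determine when suitable prices exist, and find that this is the same question as whether the total is normal. We prove the normality assumption of \cite{baynes} for almost every capacity schedule and give a counterexample at a critical one. Third, we construct a nonlinear version of the estimator which still uses one joint run and is efficient at critical capacities too.

Several of the ideas have precedents. Simulating single particles in the frozen environment of one joint run is the decoupling method for McKean--Vlasov equations \cite{dosreis,benrached}. That method approximates a mean-field limit of identical particles, whereas ours is exact for a finite heterogeneous population. Averaging over all recombinations of independent inputs is known to give the minimum variance unbiased estimator \cite{halmos,kuntz}. This average, which is over exponentially many joint runs, is our benchmark in Section~\ref{sec:critical}.

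Cutoffs are standard in matching markets \cite{azevedo,agarwal}. The closest work is that of Munro \cite{munro}, whose externality-adjusted outcome corresponds to our priced collections. He proves normality and efficiency for causal estimators under general cutoff mechanisms, assuming independent and identically distributed (i.i.d.) agents, twice differentiable means and a non-singular Jacobian. Boehmer et al.\ \cite{boehmer} prove normality for a single round of index-based allocation to i.i.d.\ agents, and Zhang and Frazier \cite{zhang} obtain diffusion limits for restless bandits with a common finite state space. Our expansion for the transition rule needs neither identical distributions nor smoothness. This is what makes a necessary and sufficient condition for normality possible, in the spirit of Stigler's theorem on the trimmed mean \cite{stigler}.

The paper is organised as follows. Section~\ref{sec:model} introduces the model and the expansion. Section~\ref{sec:error} gives the simulation method and the optimal realisation numbers. Section~\ref{sec:uq} treats normality and prediction intervals, and Section~\ref{sec:critical} treats critical capacities. Section~\ref{sec:discussion} is a discussion, and the proofs are in the appendices.

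\section{Model}\label{sec:model}

\subsection{Model overview}

There are $N$ accounts and $M$ transition dates. The capacities $n=(n_1,\ldots,n_M)$ are positive integers with sum $K$, and each account is moved at most once. What account $i$ would do under each possible decision is determined by its own random numbers, and we summarise it in a \emph{record} $\omega_i$. A record is a vector
\[
w=(z_1,\ldots,z_M;\ x_1,\ldots,x_M,x_\infty).
\]
The \emph{key} $z_m\in(0,1)\cup\{\infty\}$ fixes the account's place in the queue on date $m$ if it has not been moved before, with $z_m=\infty$ if it does not qualify. The number $x_t\in[0,b]$ is its total collection if it is moved on date $t$, where $t=\infty$ means never. On date $m$ the $n_m$ unmoved accounts with the smallest finite keys are moved, or all of them if there are fewer.

The records are independent, with arbitrary laws $P_i$. We assume only that no key has an atom in $(0,1)$, which can be arranged by breaking ties at random. Keys may depend on the payment history and may change between dates. Accounts whose keys are always infinite form the set $\cI$ of independent accounts, and the others form the dependent block $\cD$.

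In the representative model of \cite{baynes}, a dependent account qualifies if it did not pay in the previous month, and accounts are ranked by credit score. Here $b=4200$, and the account with the $k$th best score can be given a key uniform on $((k-1)/N,k/N)$ whenever it qualifies.

Let $T_i$ be the date on which account $i$ is moved and $X_i$ its collection. Put $X=\sum_iX_i$, $\mu=\E X$ and $\sigma^2=\Var X$. For $u\in\Z^M$ we write $X(u)$ for the total from the same records under capacities $u$, treating negative capacities as zero, and $\mu(u)=\E X(u)$. Throughout, $|\cdot|$ is the $\ell^1$ norm of a vector and $\|\cdot\|$ the $L^2$ norm of a random variable. The coordinate vectors are $e_1,\ldots,e_M$, with $e_\infty=0$ and $\one=\sum_me_m$.

\subsection{Cutoffs and the value of capacity}

Given cutoffs $c\in\R^M$, a record is moved on date $T(w,c)=\min\{m:z_m\le c_m\}$, where $\min\emptyset=\infty$, and collects $x(w,c)=x_{T(w,c)}$. For a finite measure $Q$ on records, define the capacity used by
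\[
\nu_Q(c)=\int e_{T(w,c)}\,Q(dw)+\big(\phi(c_1),\ldots,\phi(c_M)\big),
\qquad \phi(t)=\min(t,0)+\max(t-1,0).
\]
The term $\phi$ lets a cutoff above $1$ represent spare capacity, and one below $0$ negative capacity.

The $m$th coordinate of $\nu_Q(c)$ depends only on $c_1,\ldots,c_m$. In $c_m$ it is non-decreasing and right-continuous, with limits $\pm\infty$. For $u\in\R^M$ we can therefore define $c(Q,u)$ recursively, taking $c_m$ to be the least value at which that coordinate is at least $u_m$.

Two measures matter: the realised population $\omega=\sum_i\delta_{\omega_i}$ and its mean $\pi=\sum_iP_i$. By continuity, $\nu_\pi(c(\pi,u))=u$ for all real $u$. Finite keys on a given date are almost surely distinct, so $\nu_\omega(c(\omega,u))=u$ for all integer $u$, and $T_i=T(\omega_i,c(\omega,n))$.

Put $c^*=c(\pi,n)$. Define the \emph{value of capacity} $V$, and two centred sums of independent terms, by
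\[
V(u)=\int x(w,c(\pi,u))\,\pi(dw),\quad
U_0=\int x(w,c^*)\,(\omega-\pi)(dw),\quad
U=\int e_{T(w,c^*)}\,(\omega-\pi)(dw).
\]

\begin{theorem}\label{thm:expansion}
The functions $V(\cdot)$ and $X(\cdot)$ are $Mb$-Lipschitz. For every $u\in\Z^M$,
\begin{equation}\label{eq:expansion}
X(n+u)=U_0+V(n+u-U)+\rho(u),\qquad \|\rho(u)\|\le(M^2+1)\,b\,\delta(u),
\end{equation}
where $\delta(u)=\{2M(\sqrt{MK}+|u|)\}^{1/2}+30M^2$.
\end{theorem}

Thus if $U_m$ more accounts than expected are moved at the cutoff $c^*_m$, the effect on the rest is that of losing $U_m$ places. At $u=0$ the remainder is $O(K^{1/4})$, the order familiar from Bahadur's representation of a quantile \cite{bahadur}. The bound does not depend on $N$ or on the laws $P_i$. The proof is in Appendix~\ref{app:expansion}.

\section{Error analysis and optimal realisations within the block}\label{sec:error}

An account does not influence the cutoffs that the other accounts would produce in its absence, and those cutoffs decide when it is moved. This observation is familiar from strategy-proof mechanisms. Here there are at most $M+1$ different leave-one-out cutoff vectors, because deleting an account moved on date $t$ has the same effect as adding one place on that date. This suggests the following method, for any realisation numbers $R_i\ge1$ and any \emph{prices} $\lambda\in\R^M$, with $\lambda_\infty=0$.

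\begin{center}
\fbox{\begin{minipage}{0.93\linewidth}
\textbf{Algorithm 1: simulation with one joint run}
\begin{enumerate}
\item Simulate the population once. Denote its records by $\omega^{(1)}$ and its outcomes by $(X_i^{(1)},T_i^{(1)})$.
\item Compute $c(\omega^{(1)},n+e_t)$ for $t=1,\ldots,M,\infty$. Let $c^{(i)}$ be the vector with $t=T_i^{(1)}$.
\item For $r=2,\ldots,R_i$ simulate account $i$ alone, moving it on the first date $m$ on which its key is at most $c_m^{(i)}$. Denote the outcome by $(X_i^{(r)},T_i^{(r)})$.
\item Return $\displaystyle\hat\mu_i=\lambda_{T_i^{(1)}}+\frac1{R_i}\sum_{r=1}^{R_i}\big(X_i^{(r)}-\lambda_{T_i^{(r)}}\big)$ and $\hat\mu=\sum_i\hat\mu_i$.
\end{enumerate}
\end{minipage}}
\end{center}

Extra capacity can only bring a move forward (Lemma~\ref{lem:cutoffs}(b)), so Step 2 uses only keys already generated in Step 1. The simulation cost is therefore exactly $C=\sum_iR_i$ ordinary account paths.

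To describe the error, define the independent \emph{priced collections} $Y_i=x(\omega_i,c^*)-\lambda_{T(\omega_i,c^*)}$, and put
\[
s_i^2=\Var Y_i,\qquad v(R)=\sum_i\frac{s_i^2}{R_i},\qquad \varepsilon=\sd\Big(X-\sum_iY_i\Big).
\]
By an \emph{unbiased scheme} we mean any procedure that draws at most $C$ complete records, choosing the accounts adaptively or at random if it wishes, and returns an estimate of $\mu$. The estimate must remain unbiased when each $P_i$ is replaced by any law with a bounded density with respect to $P_i$.

\begin{theorem}\label{thm:error}
For any prices $\lambda$ the following hold.
\begin{itemize}
\item[(a)] Every $(X_i^{(r)},T_i^{(r)})$ has the law of $(X_i,T_i)$. Hence $\E\hat\mu_i=\E X_i$ and $\E\hat\mu=\mu$.
\item[(b)] $\big|\sd(\hat\mu)-\sqrt{v(R)}\big|\le\varepsilon+(b+|\lambda|)\,\delta(0)$.
\item[(c)] An unbiased scheme that draws account $i$ on average $r_i\ge1$ times has standard deviation at least $\sqrt{v(r)}-\varepsilon$.
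\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:error}. Section~\ref{sec:uq} shows when the prices can be chosen to make $\varepsilon$ negligible. In that case the best allocation, up to rounding, minimizes $v(R)$ subject to $\sum_iR_i=C$ and $R_i\ge1$. The solution is
\[
R_i^*=\max(1,\theta s_i),
\]
with $\theta$ fixed by the budget. Neyman's rule therefore holds inside the block, provided that it is applied to the priced collections.

When the lower limit $R_i\ge1$ is inactive, the optimal variance in \cite{baynes} and the value of $v(R^*)$ are respectively
\[
\frac1C\Big(\sqrt{|\cD|}\,\sigma_{\cD}+\sum_{i\in\cI}s_i\Big)^2
\qquad\text{and}\qquad
\frac1C\Big(\sum_{i\in\cD}s_i+\sum_{i\in\cI}s_i\Big)^2 .
\]
Here $\sigma_{\cD}$ is the standard deviation of the block total, which is within $\varepsilon$ of $(\sum_{i\in\cD}s_i^2)^{1/2}$. To leading order the block's term is thus divided by $\sqrt{1+\mathrm{cv}^2}$, where $\mathrm{cv}$ is the coefficient of variation of the $s_i$ over the block. This factor is never below one, and it grows without bound with the heterogeneity of the accounts.

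\section{Uncertainty quantification}\label{sec:uq}

\subsection{Asymptotic results}

We now consider a sequence of populations and capacities, with $M$ and $b$ fixed. A sequence of integer vectors $u$ is \emph{local} if $u_m=O(\sqrt{n_m})$ for each $m$. The regularity conditions are:
\begin{itemize}
\item[(R1)] $\sigma\to\infty$ and $K=O(\sigma^2)$.
\item[(R2)] There is a bounded sequence of prices $\lambda$ such that $\mu(n+u)-\mu(n)=\lambda\cdot u+o(\sigma)$ for every local $u$.
\item[(R3)] $\Cov(U)-\gamma\operatorname{diag}(n)$ is positive semidefinite for some fixed $\gamma>0$.
\end{itemize}
Condition (R2) says that a place on date $m$ has a well-defined marginal value $\lambda_m$. Condition (R3) says that the demand for places is random in every direction, and it is used only for the converse below. Some such condition is needed there: with keys in a fixed order and no randomness in qualification, the accounts are independent whatever the shape of $\mu(\cdot)$.

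\begin{theorem}\label{thm:normal}
Suppose that (R1) holds.
\begin{itemize}
\item[(a)] If (R2) holds then $\varepsilon=o(\sigma)$ for those prices, and for every local $u$
\begin{equation}\label{eq:clt}
\frac{X(n+u)-\mu(n+u)}{\sd X(n+u)}\to N(0,1)\quad\text{in distribution.}
\end{equation}
\item[(b)] Conversely, if (R3) holds and \eqref{eq:clt} holds for every local $u$, then (R2) holds.
\end{itemize}
\end{theorem}

The theorem applies equally to the block on its own. If $K=o(\sigma^2)$, then (R2) holds with $\lambda=0$ because $\mu(\cdot)$ is Lipschitz. In particular, under the fixed schedule used in \cite{baynes}, the block total is asymptotically normal whenever its variance diverges.

\subsection{Estimated prices and prediction intervals}

The prices can be estimated from the joint run. With $k_m=\lceil\sqrt{n_m}\rceil$, put
\[
\hat\lambda_m=\{X^{(1)}(n+k_me_m)-X^{(1)}(n)\}/k_m ,
\]
where $X^{(1)}(\cdot)$ is the total for the records $\omega^{(1)}$. At most $Mk_m$ accounts change date (Lemma~\ref{lem:cutoffs}(a)), so only $O(\sqrt K)$ paths need to be re-simulated. If an independent pilot run is used for this purpose, $\hat\mu$ remains exactly unbiased. For $R_i\ge2$, let $\hat s_i^2$ be the sample variance of $X_i^{(r)}-\hat\lambda_{T_i^{(r)}}$ over $r=1,\ldots,R_i$.

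\begin{corollary}\label{cor:interval}
Suppose that (R1) and (R2) hold, and that Algorithm 1 is used with prices $\hat\lambda$ from the joint run or from a pilot run. Then $\|\hat\mu-\mu\|=\sqrt{v(R)}+o(\sigma)$. If all $R_i\ge2$, the interval
\[
\hat\mu\pm\Phi^{-1}\Big(\frac{1+p}2\Big)\Big\{\sum_i\hat s_i^2\,(1+1/R_i)\Big\}^{1/2}
\]
contains an independent realisation of $X$ with probability tending to $p$. Here $\Phi$ is the standard normal distribution function.
\end{corollary}

Both results are proved in Appendix~\ref{app:normal}. In the usual situation $\sigma^2$ and $C$ are both of order $N$. Then $v(R)\ge(\sum_is_i^2)^2/(C\max_is_i^2)$ is of order $\sigma^2$, so the error terms in Theorem~\ref{thm:error} and Corollary~\ref{cor:interval} are of smaller order than the leading term.

\subsection{Application to the representative model}

In \cite{baynes} the covariates are generated independently for each account and then treated as known. Accordingly, suppose that the pairs of covariates and records are i.i.d.\ with a fixed law, and let $\mu(\cdot)$ and $\sigma$ be conditional on the covariates.

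\begin{theorem}\label{thm:generic}
Let $n=\lfloor Na\rfloor$ with $a\in(0,\infty)^M$.
\begin{itemize}
\item[(a)] For any such model and Lebesgue-almost every $a$, there is $\lambda\in\R^M$ such that, for each $t>0$,
\[
\max_{|u|\le t\sqrt N}|\mu(n+u)-\mu(n)-\lambda\cdot u|=o_P(\sqrt N).
\]
\item[(b)] Consider the representative model with its first two transition dates, months $6$ and $12$. There is an $a$ for which the L\'evy distance between the conditional law of $X/\sqrt N$ and the family of normal laws is bounded away from zero in probability. The same is true of the block total.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:generic}. When $\sigma^2$ is of order $N$, as in the representative model, part (a) gives (R2) in probability. Passing to almost surely convergent subsequences, Theorem~\ref{thm:normal}(a) and Corollary~\ref{cor:interval} then hold for almost every schedule.

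In part (b) the two dates share the same credit score cutoff. A place removed in month 12 is taken from an account that paid in month 5. A place added can go to one that did not, which has more left to recover. A place is therefore worth more to gain than to lose.

\section{Estimation at critical capacities}\label{sec:critical}

At a critical capacity no single price is correct, but one joint run still suffices. Let $\bar X_i$ and $\bar e_i$ be the averages over $r$ of $X_i^{(r)}$ and $e_{T_i^{(r)}}$, and put
\[
D_0=\sum_i(\bar X_i-X_i^{(1)}),\qquad D=\sum_i(\bar e_i-e_{T_i^{(1)}}),\qquad
\hat\Gamma=\sum_i\{\operatorname{diag}(\bar e_i)-\bar e_i\bar e_i^{\top}\}.
\]
In this notation $\hat\mu=D_0+X^{(1)}(n)-\lambda\cdot D$. We replace the linear correction by the response of the joint run itself to a change in capacity:
\[
\tilde\mu=D_0+\E_W\,X^{(1)}\big(\lfloor n-D-W\rfloor\big),\qquad W\sim N(0,\hat\Gamma).
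\]
No prices are involved. The expectation over $W$ may be replaced by an average of $L$ draws, with $L\to\infty$ arbitrarily slowly. This adds an $L^2$ error $O(\sqrt{K/L})$, and each draw requires $O(\sqrt K)$ paths on average.

For comparison, let $\hat\mu_{\rm rec}$ be the average of the population total over all $\prod_iR_i$ ways of choosing one of the simulated records for each account.

\begin{theorem}\label{thm:critical}
The estimator $\hat\mu_{\rm rec}$ has the least variance among unbiased schemes that draw exactly $R_i$ records of each account $i$. Under (R1) alone, $\|\tilde\mu-\hat\mu_{\rm rec}\|=o(\sigma)$. If in addition the $R_i$ are bounded, then
\[
\E(\tilde\mu-\mu)^2/\Var(\hat\mu_{\rm rec})\to1 .
\]
\end{theorem}

The first assertion is classical \cite{halmos,kuntz}. The proof of the theorem is in Appendix~\ref{app:critical}.

\section{Discussion}\label{sec:discussion}

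Competition for capacity does not force accounts to be simulated equally often. One joint run supplies the cutoffs and the prices, and the remaining work can be divided among the accounts freely and done in parallel. Each $s_i$ depends only on the account's own covariates and the $2M$ numbers $(c^*,\lambda)$. It is therefore a low-dimensional target for an emulator of the kind used in \cite{baynes}, unlike the variance of the whole block.

The results have some limitations. As in \cite{baynes}, the optimal allocation needs pre-estimates of the variances, although poor pre-estimates introduce no bias. The constants in Theorem~\ref{thm:expansion} are too large to serve as numerical error bounds. We have not measured the gains on a particular portfolio, and we do not claim that the departure from normality in Theorem~\ref{thm:generic}(b) is numerically large. Finally, the proofs use the fact that a moved account leaves the competition, so they do not cover repeated transitions.

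\appendix

\section{Proof of Theorem \ref{thm:expansion}}\label{app:expansion}

We begin with three deterministic facts. The first is a displacement bound of the kind used for stable matchings \cite{schwartz}. Write $\omega^{-i}$ for the population without account $i$, and $\omega^{-ij}$ for that without $i$ and $j$.

\begin{lemma}\label{lem:cutoffs}
\begin{itemize}
\item[(a)] $Q\{w:T(w,c)\ne T(w,c')\}\le M|\nu_Q(c)-\nu_Q(c')|$.
\item[(b)] If $Q'(A)\le Q(A)+q$ for all $A$, and $u'\ge u+q\one$, then $c(Q',u')\ge c(Q,u)$.
\item[(c)] If $t=T(\omega_i,c(\omega,u))$, then $c(\omega^{-i},u)=c(\omega,u+e_t)$ and $T(\omega_i,c(\omega^{-i},u))=t$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $L_m=\{T(\cdot,c)\le m\}$, $L'_m=\{T(\cdot,c')\le m\}$ and $S_m=L_m\triangle L'_m$, so that $S_0=\emptyset$. Fix $m$ and suppose by symmetry that $c_m\le c'_m$. Put $H=\{z_m\le c_m\}$ and $H'=\{z_m\le c'_m\}$. Then
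\[
S_m=(S_{m-1}\setminus H')\cup\big((H'\setminus H)\setminus L_{m-1}\big).
\]
The second set has measure
\[
Q(H'\setminus L_{m-1})-Q(H\setminus L_{m-1})\le Q(H'\cap S_{m-1})+Q(H'\setminus L'_{m-1})-Q(H\setminus L_{m-1}).
\]
Since $\phi$ is non-decreasing, the last difference is at most $\nu_Q(c')_m-\nu_Q(c)_m$. Hence $Q(S_m)\le Q(S_{m-1})+|\nu_Q(c')_m-\nu_Q(c)_m|$, and so $Q(S_m)\le|\nu_Q(c')-\nu_Q(c)|$ for each $m$. The set in (a) is $\bigcup_mS_m$.

(b) Let $F(s)$ and $F'(s)$ be the $m$th coordinates of $\nu_Q$ and $\nu_{Q'}$ as functions of the $m$th cutoff, the earlier cutoffs having been fixed by the recursion. If the claim holds for the earlier dates, fewer records remain unmoved in the primed system, so $F'\le F+q$. Thus $F'(s)\ge u'_m$ implies $F(s)\ge u_m$.

(c) We compare the two recursions date by date. For $m<t$ the key of account $i$ exceeds $c_m(\omega,u)$, so deleting it does not change that cutoff. For $m=t$, let $z$ be its key and $F$ the function above for $\omega$. Each of the conditions $F(s)-1\{z\le s\}\ge u_t$ and $F(s)\ge u_t+1$ implies $s\ge c_t(\omega,u)\ge z$, so they are equivalent. The two cutoffs therefore agree and are at least $z$, which also gives the last assertion. For $m>t$ account $i$ contributes to neither recursion.
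\end{proof}

By (a), $V(\cdot)$ and $X(\cdot)$ are $Mb$-Lipschitz, and
\begin{equation}\label{eq:value}
\int x(w,c)\,\pi(dw)=V(\nu_\pi(c))\qquad\text{for every }c.
\end{equation}

The next lemma uses an exchange argument like those for stable learning algorithms \cite{bousquet}. The additional point here is that two accounts interact only if both are at the margin.

\begin{lemma}\label{lem:swap}
Fix $u\in\Z^M$, and put $\hat c=c(\omega,n+u)$ and $c^{(i)}=c(\omega^{-i},n+u)$. Let $g$ satisfy $|g(w,t)-g(w,t')|\le1$ for all $w,t,t'$, and put $f(w,c)=g(w,T(w,c))-g(w,T(w,c^*))$. Let $\omega'$ be an independent copy of $\omega$, and $\eta_i=f(\omega_i,c^{(i)})-f(\omega'_i,c^{(i)})$. Then, for any fixed set $S$ of accounts,
\[
\Big\|\sum_{i\in S}\eta_i\Big\|\le\delta(u)
\qquad\text{and}\qquad
\Big\|\int f(w,\hat c)\,(\omega-\pi)(dw)\Big\|\le\delta(u).
\]
\end{lemma}

\begin{proof}
Since $c^*\ge0$, we have $\Var U_m\le\pi\{T(\cdot,c^*)=m\}\le n_m$. Also $\nu_\omega(c^*)=n+U$. Lemma~\ref{lem:cutoffs}(a) therefore gives
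\begin{equation}\label{eq:Delta}
\Delta:=\E\,\#\{i:T(\omega_i,\hat c)\ne T(\omega_i,c^*)\}\le M\E|U-u|\le M(\sqrt{MK}+|u|).
\end{equation}
Given $\omega^{-i}$, the two terms of $\eta_i$ are i.i.d., and $f(\omega_i,c^{(i)})=f(\omega_i,\hat c)$ by Lemma~\ref{lem:cutoffs}(c). Hence $\sum_i\E\eta_i^2\le2\Delta$.

For a population $Q$ and a positive integer $q$, define the marginal zone
\[
B_q(Q)=\{w:T(w,c(Q,n+u-q\one))\ne T(w,c(Q,n+u+q\one))\}.
\]
The date $T(w,c)$ is monotone in $c$. So if $Q'$ arises from $Q$ by adding, deleting or replacing at most $r$ records, Lemma~\ref{lem:cutoffs}(b) shows that
\begin{equation}\label{eq:zone}
B_q(Q')\subseteq B_{q+r}(Q),\qquad T(w,c(Q',n+u))=T(w,c(Q,n+u))\ \text{ for }w\notin B_r(Q).
\end{equation}
By Lemma~\ref{lem:cutoffs}(a), at most $6M^2$ records of $\omega$ lie in $B_3(\omega)$. Thus
\begin{equation}\label{eq:pairs}
\sum_{i,j}P\{\omega_i,\omega_j\in B_3(\omega)\}\le(6M^2)^2 .
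\end{equation}

Fix $i\ne j$. For $k=i,j$, let $A_k$ be the event that $\omega_k$ or $\omega_k'$ lies in $B_1(\omega^{-ij})$. Exchanging $\omega_j$ and $\omega_j'$ preserves the joint law and both events, and changes the sign of $\eta_j$. On $A_i^c$ it leaves $\eta_i$ unchanged, by \eqref{eq:zone}. Hence $\E[\eta_i\eta_j;A_i^c]=0$. Exchanging $\omega_i$ and $\omega_i'$ shows in the same way that $\E[\eta_i\eta_j;A_i\cap A_j^c]=0$. As $|\eta_i|\le2$,
\[
|\E\eta_i\eta_j|\le4P(A_i\cap A_j)\le16P\{\omega_i,\omega_j\in B_1(\omega^{-ij})\}\le16P\{\omega_i,\omega_j\in B_3(\omega)\}.
\]
With \eqref{eq:pairs} this gives $\|\sum_{i\in S}\eta_i\|\le\sqrt{2\Delta}+24M^2$, which proves the first bound.

For the second, note that $\E[\sum_i\eta_i\mid\omega]=\sum_if(\omega_i,\hat c)-\sum_i\int f(w,c^{(i)})P_i(dw)$. By \eqref{eq:zone} this differs from $\int f(w,\hat c)(\omega-\pi)(dw)$ by at most $\pi(B_1(\omega))$. By Jensen's inequality,
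\[
\E\,\pi(B_1(\omega))^2\le\sum_{i,j}P\{\omega'_i,\omega'_j\in B_1(\omega)\}\le\sum_{i,j}P\{\omega_i,\omega_j\in B_3(\omega)\}\le(6M^2)^2 .
\]
The middle step exchanges the records with indices in $\{i,j\}$ for their copies and applies \eqref{eq:zone}. The total is at most $\sqrt{2\Delta}+30M^2\le\delta(u)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:expansion}]
Put
\[
\xi_0=\int\{x(w,\hat c)-x(w,c^*)\}(\omega-\pi)(dw),\qquad
\xi=\int\{e_{T(w,\hat c)}-e_{T(w,c^*)}\}(\omega-\pi)(dw).
\]
Lemma~\ref{lem:swap}, with $g=x_t/b$ and $g=1\{t=m\}$, gives $\|\xi_0\|\le b\delta(u)$ and $\|\xi_m\|\le\delta(u)$. Now $n+u=\nu_\omega(\hat c)=\nu_\pi(\hat c)+U+\xi$. By \eqref{eq:value} we have the exact identity
\[
X(n+u)=U_0+\xi_0+V(n+u-U-\xi).
\]
Hence $|\rho(u)|\le|\xi_0|+Mb|\xi|$, and the result follows.
\end{proof}

\section{Proof of Theorem \ref{thm:error}}\label{app:error}

Let $\omega_i^{(r)}$ be the record underlying the $r$th realisation of account $i$. Let $Y_i^{(r)}$ be its priced collection at the cutoffs $c^*$, with average $\bar Y_i$ over $r$.

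(a) By Lemma~\ref{lem:cutoffs}(c), $c^{(i)}$ is a function of the other accounts' records, and $T_i^{(r)}=T(\omega_i^{(r)},c^{(i)})$ for every $r$, including $r=1$. So the realisations of account $i$ are i.i.d.\ given $c^{(i)}$, and the first of them has the required law.

(b) Let the $J_i$ be independent and uniform on $\{1,\ldots,R_i\}$. The population $\omega^J$ with records $\omega_i^{(J_i)}$ has the same law as $\omega$. Denote its quantities by $X^J,U_0^J,U^J$, and those of $\omega^{(1)}$ by a superscript $(1)$. Put
\[
D_0^J=\sum_i(X_i^{(J_i)}-X_i^{(1)}),\qquad D^J=\sum_i(e_{T_i^{(J_i)}}-e_{T_i^{(1)}}).
\]
Applying Lemma~\ref{lem:swap} given $J$, with $S=\{i:J_i>1\}$, yields
\begin{equation}\label{eq:D}
\|D_0^J-U_0^J+U_0^{(1)}\|\le b\,\delta(0),\qquad \|D_m^J-U_m^J+U_m^{(1)}\|\le\delta(0).
\end{equation}
Write $\E_J$ for averaging over $J$, which does not increase $L^2$ norms. Since $\hat\mu=X^{(1)}+\E_J(D_0^J-\lambda\cdot D^J)$, we obtain
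\begin{equation}\label{eq:muhat}
\Big\|\hat\mu-\sum_i\bar Y_i-\Big(X^{(1)}-\sum_iY_i^{(1)}\Big)\Big\|\le(b+|\lambda|)\,\delta(0).
\end{equation}
The two subtracted terms have standard deviations $\sqrt{v(R)}$ and $\varepsilon$, which proves (b).

(c) We use the sequential information inequality of Wolfowitz \cite{wolfowitz}, in a direction determined by the prices. Let $h_i=(Y_i-\E Y_i)/r_i$, regarded as a fixed bounded function of the record, and replace $P_i$ by $(1+\theta h_i)P_i$ for small $\theta$. The likelihood ratio of the scheme's observations is the product of the factors $1+\theta h_i$ over its draws. Its derivative at $\theta=0$ is the sum $S$ of the corresponding values of $h_i$. This is a bounded sum of martingale differences, so $\E S=0$ and $\E S^2=\sum_ir_i\E h_i^2=v(r)$.

Let $\check\mu$ be the scheme's estimate, which we may assume has finite variance. Differentiating the unbiasedness identity at $\theta=0$ gives
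\[
\Cov(\check\mu,S)=\Cov\Big(X,\sum_ih_i(\omega_i)\Big)\ge v(r)-\varepsilon\Big(\sum_i\frac{s_i^2}{r_i^2}\Big)^{1/2}\ge v(r)-\varepsilon\sqrt{v(r)} .
\]
The Cauchy--Schwarz inequality completes the proof. \qed

\section{Proofs of Theorem \ref{thm:normal} and Corollary \ref{cor:interval}}\label{app:normal}

The following lemma uses entire functions in the manner of Cram\'er \cite{cramer}.

\begin{lemma}\label{lem:gauss}
Let $\Psi:\R^d\to\R$ be Lipschitz, and let $G$ be a centred non-degenerate Gaussian vector. Then $\Psi$ is affine if either (i) $m(h)=\E\Psi(G+h)$ is affine in $h$, or (ii) $\Psi(G+h)$ is normal or constant for every $h$.
\end{lemma}

\begin{proof}
We may take $G$ to be standard, with density $\varphi$. In case (i), $\E(\Psi-m)(G+h)=0$ for all $h$. So $\Psi=m$, by completeness of the normal location family.

In case (ii), let $s(h)=\Var\Psi(G+h)$. Both $m$ and $s$ extend to entire functions on $\mathbb C^d$. The identity
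\[
\int e^{\mathrm i\Psi(y)}\varphi(y-h)\,dy=\exp\{\mathrm i\,m(h)-s(h)/2\}
\]
holds for real $h$, and hence for complex $h$. Its left side has modulus at most $\exp\{\frac12\sum_j(\operatorname{Im}h_j)^2\}$. The real part of $\mathrm im-s/2$ is therefore bounded above by a quadratic. The Borel--Carath\'eodory inequality, applied on complex lines through the origin, shows that $\mathrm im-s/2$ is a polynomial of degree at most two. Its imaginary part on $\R^d$ is $m$, which is Lipschitz and so affine. Now apply (i).
\end{proof}

Below, $o_2$ and $O_2$ denote orders of magnitude in $L^2$. Under (R1) we have $U=O_2(\sigma)$, and then $U_0=O_2(\sigma)$ by Theorem~\ref{thm:expansion}. Since the summands are independent and bounded, $(U_0,U)/\sigma$ has bounded fourth moments.

\begin{proof}[Proof of Theorem \ref{thm:normal}]
For part (b), define $\lambda_m=\{\mu(n+k_me_m)-\mu(n)\}/k_m$, which is bounded by $Mb$. In both parts it suffices to show that every subsequence has a further subsequence along which the conclusion holds.

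We may therefore assume that $\lambda\to\bar\lambda$, that $\sqrt{n_m}/\sigma\to\alpha_m$, and that the covariance matrix of $(U_0,U)/\sigma$ converges. By Lindeberg's theorem, $(U_0,U)/\sigma$ converges in law to a centred Gaussian vector $(G_0,G)$. By the Arzel\`a--Ascoli theorem we may also assume that
\[
\{V(n+\sigma h)-V(n)\}/\sigma\to\psi(h)
\]
locally uniformly, with $\psi$ Lipschitz and $\psi(0)=0$.

Let $H=\{h:h_m=0\text{ whenever }\alpha_m=0\}$. Then $G\in H$ almost surely, and $H$ is the set of limit points of $u/\sigma$ for local $u$. If $u$ is local and $u/\sigma\to h$, Theorem~\ref{thm:expansion} gives
\begin{equation}\label{eq:limit}
\{X(n+u)-V(n)\}/\sigma\to G_0+\psi(h-G)
\end{equation}
in law. The first two moments converge too, because of the fourth moment bound and because $\rho(u)=o_2(\sigma)$.

(a) By (R2) and \eqref{eq:limit}, the function $\chi(h)=\psi(h)-\bar\lambda\cdot h-\E\psi(-G)$ satisfies $\E\chi(h-G)=0$ on $H$. Take Fourier transforms of tempered distributions on $H$. The characteristic function of $G$ is smooth and nowhere zero, even if $G$ is degenerate, so $\chi=0$ on $H$. As $\psi(0)=0$, this gives $\psi(h)=\bar\lambda\cdot h$ on $H$. Uniform integrability and \eqref{eq:expansion} now yield
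\begin{equation}\label{eq:linear}
X(n+u)=V(n)+\lambda\cdot u+U_0-\lambda\cdot U+o_2(\sigma)
\end{equation}
for every local $u$. Here $U_0-\lambda\cdot U=\sum_i(Y_i-\E Y_i)$. Taking $u=0$ gives $\varepsilon=o(\sigma)$ and $\sum_is_i^2/\sigma^2\to1$. Lindeberg's theorem then gives \eqref{eq:clt}.

(b) By (R3), $G$ is non-degenerate on $H$. By \eqref{eq:clt} and \eqref{eq:limit}, $G_0+\psi(h-G)$ is normal or constant for each $h\in H$. Write $G_0=\beta\cdot G+\tau Z$, with $Z$ standard normal and independent of $G$. The function $\Psi(z,y)=\tau z+\beta\cdot y+\psi(-y)$ on $\R\times H$ satisfies condition (ii) of Lemma~\ref{lem:gauss} for the vector $(Z,G)$. Hence $\psi$ is linear on $H$, and by \eqref{eq:limit},
\[
\{\mu(n+u)-\mu(n)\}/\sigma\to\psi(h).
\]
The choice $u=k_me_m$ shows that $\psi(e_m)=\bar\lambda_m$ whenever $\alpha_m>0$. So $\psi(h)=\lim\lambda\cdot u/\sigma$, which is (R2).
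\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:interval}]
We have $|\hat\lambda_m|\le Mb$. By \eqref{eq:linear}, the bounded variable $\sqrt{n_m}(\hat\lambda_m-\lambda_m)/\sigma$ tends to zero in probability. Replacing $\lambda$ by $\hat\lambda$ changes $\hat\mu$ by $(\lambda-\hat\lambda)\cdot\E_JD^J$. By \eqref{eq:D}, $\E_JD_m^J$ is the sum of a term with $L^4$ norm $O(\sqrt{n_m})$ and a term $O_2(K^{1/4})$. The change is therefore $o_2(\sigma)$. With \eqref{eq:muhat} and $\varepsilon=o(\sigma)$, this gives
\[
\hat\mu-\mu=\sum_i(\bar Y_i-\E Y_i)+o_2(\sigma),\qquad X-\hat\mu=\sum_i(Y_i-\bar Y_i)+o_2(\sigma).
\]
The first relation is the first assertion. The last sum has bounded independent terms and variance $\tau^2=\sum_is_i^2(1+1/R_i)$, which is of exact order $\sigma^2$. Hence $(X-\hat\mu)/\tau\to N(0,1)$.

It remains to estimate $\tau$. For an array $y=(y_i^{(r)})$, let $\mathcal S(y)^2$ be the sum over $i$ of $1+1/R_i$ times the sample variance of the $i$th row. Then $\mathcal S$ is a seminorm. If row $i$ is i.i.d.\ given $c^{(i)}$ for each $i$, then $\E\mathcal S(y)^2\le2\sum_i\E(y_i^{(1)})^2$.

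For $y_i^{(r)}=1\{T_i^{(r)}=m\}$ this bound is at most $2n_m$. For $y_i^{(r)}=X_i^{(r)}-\lambda_{T_i^{(r)}}-Y_i^{(r)}$ it is $O(\sqrt K)$, by \eqref{eq:Delta}. By the triangle inequality,
\[
\Big\{\sum_i\hat s_i^2(1+1/R_i)\Big\}^{1/2}=\mathcal S(Y)+o_P(\sigma).
\]
Finally, $\mathcal S(Y)^2$ is a sum of bounded non-negative independent terms with total mean $\tau^2$. Its variance is therefore $O(\tau^2)$, and $\mathcal S(Y)/\tau\to1$ in probability. Slutsky's theorem gives the coverage.
\end{proof}

\section{Proof of Theorem \ref{thm:generic}}\label{app:generic}

We apply Theorem~\ref{thm:expansion} without conditioning on the covariates. The records then have a common law $P$, and $V(u)=NV_1(u/N)$, where $V_1$ is the value of capacity for $P$.

(a) The function $V_1$ is Lipschitz, so by Rademacher's theorem it is differentiable at almost every $a$. At such a point put $\lambda=\nabla V_1(a)$. Both $n-Na$ and $U$ are $O(\sqrt N)$ in $L^4$. So for $u=O(\sqrt N)$, \eqref{eq:expansion} and uniform integrability give
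\[
X(n+u)-X(n)-\lambda\cdot u=o_2(\sqrt N).
\]
The same bound holds after taking expectations given the covariates. The left side is Lipschitz in $u$, so a finite net makes the convergence uniform over $|u|\le t\sqrt N$.

(b) We recall the features of the representative model that we need. The covariates are independent. The initial balance is continuously distributed with positive density on $[500,10000]$. The credit score $\mathsf C$ has a positive density on $\R$ and a negative median. In each of months $1,\ldots,84$ an account with a positive balance pays either nothing or the lesser of $50$ and its balance. If $I_t$ is the payment indicator, the log odds of payment in month $t$ are
\[
-4+0.2\,\mathsf C+2I_{t-1}\ \text{ before the move},\qquad -1+0.1\,\mathsf C+2I_{t-1}\ \text{ from the month of the move}.
\]
Take as the key of a qualifying account the uniform variable $\zeta=1-F_{\mathsf C}(\mathsf C)$, where $F_{\mathsf C}$ is the distribution function of the score. Let $A_1$ and $A_2$ be the events that the account is dependent and that, if left unmoved, it has $I_5=0$ and $I_{11}=0$ respectively. Choose $a=\nu_P(\frac12,\frac12)$.

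\emph{Step 1: the local form of $V_1$.}
Given $\zeta=\frac12$, let $p,q_0,q_1>0$ be the probabilities of $A_1$, $A_2\setminus A_1$ and $A_1\cap A_2$. Let $\theta_0$ and $\theta_1$ be the conditional means of $x_2-x_\infty$ on the last two events. The corresponding quantities are continuous in $\zeta$.

The records moved on the second date are those in $A_2\setminus A_1$ with $\zeta\le c_2$, and those in $A_1\cap A_2$ with $c_1<\zeta\le c_2$. Put $c=(\frac12,\frac12)+d$ and $\nu_P(c)=a+h$. Up to errors $o(|d|)$, and for some constant $\beta$,
\begin{gather*}
h_1=pd_1,\qquad h_2=q_0d_2+q_1(d_2-d_1)^+,\\
V_1(a+h)-V_1(a)=\beta d_1+q_0\theta_0d_2+q_1\theta_1(d_2-d_1)^+ .
\end{gather*}
Each $h_m$ is continuous and increasing in $d_m$, with slope bounded below near the origin. So every small $h$ is attained, with $d=O(|h|)$. Eliminating $d$ gives, for some vector $\ell$,
\begin{equation}\label{eq:kink}
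V_1(a+h)-V_1(a)=\ell\cdot h+\kappa\,(h_2-q_0h_1/p)^++o(|h|),\qquad\kappa=\frac{q_1(\theta_1-\theta_0)}{q_0+q_1}.
\end{equation}

\emph{Step 2: $\kappa>0$.}
Fix $\zeta=\frac12$ and $I_{11}=0$. Let $L'$ and $L$ be the numbers of payments in months $12,\ldots,84$ with and without the move, if the balance were unlimited. The move raises the log odds, and so does a previous payment. Using common uniform variables we can therefore arrange that $L'\ge L$, with $L'=73$ and $L=0$ together having positive probability. The expected gain from the move at remaining balance $y$ is
\[
g(y)=\E\{\min(y,50L')-\min(y,50L)\}=\int_0^yP(50L\le s<50L')\,ds .
\]
This is non-decreasing, and strictly increasing on $[0,3650]$.

The initial balance exceeds $500$ almost surely, so it is independent of $I_0,\ldots,I_{11}$. Given $I_{11}=0$, the law of $I_0,\ldots,I_{10}$ is proportional to $\exp(2\sum_tI_{t-1}I_t)$ times functions of single coordinates. By the FKG inequality \cite{fkg}, increasing functions are non-negatively correlated under such a law. The number of payments in the months other than month 5 is thus stochastically larger given $I_5=1$ than given $I_5=0$.

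The remaining balance on $A_2\setminus A_1$ is therefore stochastically smaller, by at least $50$, than on $A_1\cap A_2$. The initial balance is below $3650$ with positive probability, so $\theta_0<\theta_1$.

\emph{Step 3: the limit is not normal.}
By \eqref{eq:expansion} and \eqref{eq:kink}, $\{X-NV_1(a)\}/\sqrt N$ is within $o_P(1)$ of the maximum of
\[
(U_0-\ell\cdot U)/\sqrt N\qquad\text{and}\qquad\{U_0-\ell\cdot U-\kappa(U_2-q_0U_1/p)\}/\sqrt N .
\]
The conditional means $(H_1,H_2)$ of these two variables, given the covariates, are bounded in $L^2$. By the strong law of large numbers and Lindeberg's theorem, their centred conditional law converges almost surely to that of a fixed Gaussian pair $(G_1,G_2)$. A dependent account with $\zeta<\frac12$ has positive probability both of being moved on the second date and of never being moved, so $\Var(G_1-G_2)>0$.

For fixed $(H_1,H_2)$, suppose that $\max_j(G_j+H_j)$ were normal with variance $s^2\ge0$. Its upper tail forces $s^2\ge\max_j\Var G_j$. The maximum is at least the average, so its lower tail forces
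\[
s^2\le\Var\{(G_1+G_2)/2\}<\max_j\Var G_j ,
\]
a contradiction. The normal laws, including point masses, form a weakly closed family. The L\'evy distance from the law of this maximum to that family is therefore a positive continuous function of $(H_1,H_2)$. Since $(H_1,H_2)$ is tight, the claim follows. Setting the collections of the independent accounts to zero changes none of the steps, and gives the claim for the block total. \qed

\section{Proof of Theorem \ref{thm:critical}}\label{app:critical}

In the notation of Appendix~\ref{app:error}, $\hat\mu_{\rm rec}=\E_JX^J$, $D_0=\E_JD_0^J$ and $D=\E_JD^J$.

\emph{Minimum variance.} We recall the classical argument. Take an unbiased estimator, and average it over any auxiliary randomness and over permutations of each account's records. This does not increase its variance. Its difference $\chi$ from $\hat\mu_{\rm rec}$ then satisfies $\E[\chi\prod_{i,r}g_i(\omega_i^{(r)})]=0$ for all bounded $g_i\ge0$. Take $g_i=\sum_rt_{ir}1_{A_{ir}}$ and extract the coefficient of $\prod_{i,r}t_{ir}$. By symmetry, $\chi$ integrates to zero over every product set, so $\chi=0$ almost surely.

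\emph{Comparison with $\tilde\mu$.} Let $\rho^{(1)}$ be the remainder in \eqref{eq:expansion} for the joint run, and let $\hat u=U^{(1)}-U^J$, which is an integer vector. We claim that $\rho^{(1)}(\hat u)=o_2(\sigma)$.

The function $\rho^{(1)}$ is $2Mb$-Lipschitz, and it is $o_2(\sigma)$ at each deterministic $u=O(\sigma)$. For fixed $t$, cover the ball $|u|\le t\sigma$ by a bounded number of balls of radius $\sigma/t$ with integer centres. Then
\[
\|\rho^{(1)}(\hat u)\|\le o(\sigma)+2Mb\sigma/t+2Mb\,\big\||\hat u|\,1\{|\hat u|>t\sigma\}\big\|=o(\sigma)+O(\sigma/t),
\]
because $\hat u/\sigma$ has bounded fourth moments. Letting $t\to\infty$ proves the claim.

Now use \eqref{eq:D}, the claim, and \eqref{eq:expansion} for $\omega^J$, in that order:
\begin{align*}
D_0^J+X^{(1)}(n-D^J)&=U_0^J-U_0^{(1)}+X^{(1)}(n+\hat u)+o_2(\sigma)\\
&=U_0^J+V(n-U^J)+o_2(\sigma)=X^J+o_2(\sigma).
\end{align*}
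Averaging over $J$ gives $\hat\mu_{\rm rec}=D_0+\E_JX^{(1)}(n-D^J)+o_2(\sigma)$.

Given the records, $D^J$ is a sum of bounded independent vectors, with mean $D$ and covariance $\hat\Gamma$. Extend $X^{(1)}$ to a Lipschitz function on $\R^M$, and smooth it with a Gaussian kernel of width $h$. Smoothing changes it by $O(h)$ and makes its third derivatives $O(h^{-2})$. The third absolute moments of the centred summands add up to $O(\operatorname{tr}\hat\Gamma)$, as do those of Gaussian vectors with the same covariances. Replacing the summands one at a time, as in Lindeberg's proof, and allowing $O(1)$ for rounding, gives
\[
\big|\E_JX^{(1)}(n-D^J)-\E_WX^{(1)}(\lfloor n-D-W\rfloor)\big|=O\big(1+h+h^{-2}\operatorname{tr}\hat\Gamma\big).
\]
Take $h=1+(\operatorname{tr}\hat\Gamma)^{1/3}$. By Theorem~\ref{thm:error}(a), $\E\operatorname{tr}\hat\Gamma\le\sum_iP(T_i<\infty)\le K$. The error is thus $O_2(K^{1/3})=o_2(\sigma)$, and $\|\tilde\mu-\hat\mu_{\rm rec}\|=o(\sigma)$.

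\emph{Relative efficiency.} It remains to show that $\sd(\hat\mu_{\rm rec})$ is at least a constant multiple of $\sigma$ when $R_i\le R_{\max}$. Let $A=U_0+V(n-U)=X+o_2(\sigma)$, with orthogonal ANOVA decomposition $A-\E A=\sum_SA_S$ over non-empty sets of accounts. If $A^{[i]}$ is obtained by resampling record $i$, then by \cite{efron}
\[
\sum_S|S|\,\E A_S^2=\tfrac12\sum_i\E(A-A^{[i]})^2=O(\Var U_0+K)=O(\sigma^2).
\]
Here we used that $U$ changes only if the old or the new record is moved at the cutoffs $c^*$. So there is a constant $d$ such that, eventually, the components with $|S|\le d$ carry variance at least $\sigma^2/2$. Recombination keeps the components orthogonal and divides $\E A_S^2$ by $\prod_{i\in S}R_i$. It is also an $L^2$ contraction. Hence
\[
\sd(\hat\mu_{\rm rec})\ge\sigma\,(2R_{\max}^{d})^{-1/2}-o(\sigma),
\]
as required. \qed

\end{document}
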